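# No Finite Search Space Suffices for Discrete Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Score-based search for Bayesian networks is well understood when every variable is measured. Once latent variables are allowed, there are infinitely many directed acyclic graphs (DAGs) to search over. Spirtes, Richardson and Meek (1997) responded by grouping the DAGs into finitely many classes, represented by partial ancestral graphs (PAGs), and searching over the classes. They also noted the price: a PAG records only conditional independence, so DAGs in one class can receive different scores. This leaves open whether the price has to be paid. Is there a finer classification, still finite for each set of measured variables, that keeps every distinction a score can detect in large samples?

In this paper we will show that for discrete variables there is not. We construct DAGs $G_1,G_2,\dots$ over one fixed set of binary measured variables, and one rational function of the measured distribution whose value is $2^{16k}$ for almost all parameter values of $G_k$. No relation is deterministic and no parameters are tied. We then show that matching the large sample score of $G_k$ takes a number of latent variables proportional to $k$, however many values they have. Finally, we show that the number of latent variables needed is unbounded even when only two variables are measured.

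## II. Discrete DAGs and Algebraic Equivalence

Fix a set **O** of measured variables, each with a given finite number of values. A **DAG over O** is a DAG whose vertices are **O** together with finitely many latent variables, with a finite number of values specified for each latent variable. Its **parameters** are the free entries of its conditional probability tables, which are unrestricted. The distribution $P$ of **O** is a vector of integer polynomials in the parameters, of degree at most one in each parameter.

A DAG $G$ **entails** a polynomial equation in $P$ if the equation holds for all parameter values. The **variety** $V(G)$ is the set of complex solutions of the entailed equations. It is irreducible and defined over the rationals, and its dimension is the **dimension** of $G$ (see Geiger and Meek 1998, Garcia *et al.* 2005). Two DAGs are **algebraically equivalent** if they have the same variety. Parameter values are **generic** if they are algebraically independent over the rationals, as almost all are.

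Following Geiger, Heckerman and Meek (1996), the Bayes Information Criterion at sample size $n$ is

$$\mathrm{BIC}(G)=\text{maximum log likelihood}-\tfrac12\dim V(G)\,\log n .$$

Earlier results point towards finiteness. If the latent state spaces are left unrestricted, there are finitely many distinct models over **O** (Evans 2016). Their equality constraints are known (Evans 2018), and finite state spaces suffice to realize them (Rosset *et al.* 2018). Specifying the state spaces adds further constraints (see e.g. Zjawin *et al.* 2021), but for latent trees the search can still be confined to a finite set (Zhang 2004). We know of no earlier result that decides the question for general DAGs.

## III. A Constraint That Counts Latent Variables

**Theorem 1:** There are a set **O** of 214 binary variables, integer polynomials $f$ and $g$ in the distribution of **O**, and DAGs $G_1,G_2,\dots$ over **O**, such that $G_k$ entails
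$$f=2^{16k}g$$
and does not entail $g=0$. $G_k$ has fewer than $226k$ latent variables, all binary, and no vertex has more than six parents.

Hence no $V(G_k)$ contains another. Since there are finitely many PAGs over **O**, a single PAG represents infinitely many of these DAGs.

The construction has three parts. We find a product of powers of determinants of unrestricted arrays that always equals $\pm16$. We place many independent copies of the arrays in series, so that the determinants multiply. We then recover the determinants from a fixed set of measurements. The proofs are in the Appendix.

### A. *Arrays and Configurations*

There are three **inner variables**: $a$ and $b$ with two values, and $c$ with four. There are twelve further variables called **ports**. The ports $x,w_0,w_1,w_2$ have size 2, the ports $y,z,u_0,u_1,u_2$ have size 3, and the ports $v_0,v_1,v_2$ have size 4. The **arrays** are functions

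$$A(a,y,x),\quad B(a,b,c),\quad C^r(b,v_r,u_r),\quad D(c,z),\quad E^r(b,w_r)\qquad(r=0,1,2).$$

Take also a primed copy of all of these variables and arrays, and one more array $T(c,c')$, which is a $4\times4$ matrix of rank at most 3. This makes 19 arrays and 24 ports.

A **configuration** is a set of arrays, together with a division of their ports into row ports and column ports. Its **matrix** is formed by multiplying the arrays and summing over the inner variables that occur in them. We use the 16 configurations in Table 1. Lines 4 and 5 each stand for three configurations, with $(r,s)=(0,1),(0,2),(1,2)$ in that order. Lines 3–5 are also taken with primed and unprimed symbols exchanged. The last column is explained in Lemma 3.

| | arrays | row ports | column ports | exponent $e$ | $\pm$ determinant |
|---|---|---|---|---|---|
| 1 | $A,B,C^0,T,A',B',C'^0$ | $y,v_0,x',u_0'$ | $x,u_0,y',v_0'$ | $1$ | $16(\alpha\beta\alpha'\beta')^{12}(\gamma_0\gamma_0')^6$ |
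| 2 | $D,T,D'$ | $z$ | $z'$ | $24$ | $\delta\delta'$ |
| 3 | $A,B,E^0,T,D'$ | $y,w_0$ | $x,z'$ | $-12$ | $\alpha\beta\delta'^2\varepsilon_0^3$ |
| 4 | $C^r,C^s$ | $v_r,u_s$ | $u_r,v_s$ | $-3,-3,3$ | $\gamma_r\gamma_s$ |
| 5 | $E^r,E^s$ | $w_r$ | $w_s$ | $18,18,-18$ | $\varepsilon_r\varepsilon_s$ |

Table 1

Three properties can be read from the table.

(P1) In each configuration, each inner variable occurs in exactly two arrays or in none.

(P2) If an array has two ports, one is always a row port and the other a column port.

(P3) If the 16 entries of the last column are raised to their exponents and multiplied, every Greek letter cancels and the result is 16.

### B. *The DAG $G_k$*

For $t=1,\dots,2k$, **slice** $t$ consists of latent copies of all the inner variables and ports, and has its own copy of each array. Slices $0$ and $2k+1$ consist of measured copies of the ports. A variable of size 2 is represented by one binary vertex, and a variable of size 3 or 4 by a pair of binary vertices. These vertices have no parents.

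For each port and each $t=0,\dots,2k$ there is a further array, **link** $t$, whose arguments are the copies of that port in slices $t$ and $t+1$. The copies of $T$, and the links of ports of size 3, are **thin**.

Divide all of these arrays into 67 **families**. The copies of each of the 19 original arrays form a family. For each port, the even-numbered links form a family, and so do the odd-numbered links.

For a family with $\ell$ members, add a **chain** of binary variables $S_0,\dots,S_\ell$. Only $S_0$ and $S_\ell$ are measured, and $S_0$ has no parents. The $i^{th}$ member of the family determines the $i^{th}$ step of the chain:

- If the member is not thin, the parents of $S_i$ are $S_{i-1}$ and the arguments of the member.
- If it is thin, add two binary latent variables $I,I'$ whose parents are $S_{i-1}$ and the first argument. The parents of $S_i$ are $I$, $I'$ and the second argument.

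In either case the parameters give the member the value

$$P(S_i=1\mid S_{i-1}=1,\text{arguments})-P(S_i=1\mid S_{i-1}=0,\text{arguments}).$$

This completes $G_k$. There are $2\cdot40+2\cdot67=214$ measured vertices and $226k-23$ latent ones.

### C. *The Constraint*

Let **F** be a set of families, and let **M** be a set of measured slice variables. The **contrast** of **F** at $\mathbf M=m$ is

$$\sum_{s\in\{0,1\}^{\mathbf F}}(-1)^{\text{number of zeros in }s}\;P(\text{every chain in }\mathbf F\text{ ends in }1\mid\text{the chains in }\mathbf F\text{ start at }s,\ \mathbf M=m).$$

For configuration $j$, let **F** consist of the families of its arrays, the even links of its row ports, and the odd links of its column ports. Let **M** consist of the copies of its row ports in slices $0$ and $2k+1$, with each port of size 3 confined to its first three values. The contrasts form a square matrix $Z_j$, whose rows are indexed by slice $0$ and whose columns are indexed by slice $2k+1$. Define $Z_j^*$ in the same way, with the roles of row ports and column ports exchanged. Put

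$$\Phi(P)=\prod_{j=1}^{16}(\det Z_j\,\det Z_j^*)^{e_j}.$$

This function does not depend on $k$. Clearing denominators gives $\Phi=f/g$, where $f$ and $g$ are products of marginal probabilities and numerators of the determinants. These are the polynomials of Theorem 1.

## IV. Scores and Greedy Search

Neither a different graph nor larger latent state spaces can produce the constraint much more economically.

**Theorem 2:** There is an $\eta>0$ such that, for all sufficiently large $k$, every DAG algebraically equivalent to $G_k$ has at least $\eta k$ latent variables. Moreover, for almost all parameter values of $G_k$, the following hold almost surely under independent sampling.

(i) For all large sample sizes, $G_k$ has a higher BIC than every DAG with fewer than $\eta k$ latent variables.

(ii) For a given prior that assigns each DAG over **O** positive probability and a positive parameter density, the posterior probability that there are at least $\eta k$ latent variables tends to 1.

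The number of latent variables is the only source of this infinity. Lemma 6 shows that if their number is bounded there are finitely many algebraic equivalence classes, even with no bound on their numbers of values.

The greedy PAG search of Spirtes *et al.* (1997) first enlarges the model and then shrinks it. Call a search over DAGs **two-phase** if it starts from one of a fixed finite set of DAGs, each DAG has a fixed finite set of candidate successors, and the search moves first to strictly larger varieties and then to strictly smaller ones. The choices among candidates may depend on the data in any way.

**Corollary:** For every two-phase search and all but finitely many $k$, the search never outputs a DAG algebraically equivalent to $G_k$.

This does not refute the conjecture of Spirtes *et al.* that their search finds the correct PAG. It shows that no refinement of their strategy can find the best scoring discrete DAG in general. The results concern the large sample limit, and we make no claim that these constraints can be detected at practical sample sizes.

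## V. Two Measured Variables

With one measured variable, all DAGs are algebraically equivalent. With two there are only two PAGs, but the infinity is already present.

**Theorem 3:** There are variables $X$ and $Y$, each with finitely many values, and DAGs $H_1,H_2,\dots$ over $\{X,Y\}$, such that the least number of latent variables in a DAG algebraically equivalent to $H_k$ tends to infinity with $k$.

By Lemma 7, statements (i) and (ii) of Theorem 2 hold for $H_k$ with this least number in place of $\eta k$.

## Appendix

A **pencil of order** $n$ is a pair $F=(F_0,F_1)$ of $(n+1)\times n$ matrices. In the **standard pencil** $L$, the matrix $L_a$ is multiplication by $t^a$, from polynomials of degree less than $n$ to polynomials of degree at most $n$, in the monomial bases. Write $QFR=(QF_0R,\,QF_1R)$. For a $2\times2$ matrix $R$, write $(R*F)_a=\sum_bR[a,b]F_b$. A sign $\pm$ will depend only on how rows and columns are ordered.

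Lemma 1 is classical. Part (a) is the generic case of Kronecker's normal form, and $h$ is a hyperdeterminant (Gelfand *et al.* 1994). The ranks of matrices like the one in (d) are studied by Gesmundo *et al.* (2022).

**Lemma 1:** (a) The pencils $QLR$ with $Q,R$ invertible are dense among pencils of order $n$. There is a polynomial $h$ on pencils of order $n$, with $h(L)=1$, such that

(b) $h(QFR)=(\det Q)^n(\det R)^{n+1}h(F)$;

(c) $h(R*F)=(\det R)^{n(n+1)/2}h(F)$;

(d) $\det\sum_aF_a\otimes F_a'^{\top}=\pm h(F)h(F')$.

Proof. Suppose $QL_a=L_aR$ for $a=0,1$. Then $Q(t^i)=t^iQ(1)$ for $i\le n$, so $Q(1)$ is constant and $Q,R$ are the same scalar. The orbit of $L$ therefore has dimension $(n+1)^2+n^2-1=2n(n+1)$, which proves (a).

The matrix $\sum_aL_a\otimes L_a^\top$ sends the basis vector $(i,j)$ to $(i,j)+(i+1,j-1)$, where a term is dropped if its second index is $n$ or $-1$. For each value of $i+j$ this is a square triangular block with unit diagonal. So the determinant is $\pm1$. Define
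$$h(F)=\det\Big(\sum_a F_a\otimes L_a^\top\Big)\Big/\det\Big(\sum_a L_a\otimes L_a^\top\Big).$$
Factoring out $Q\otimes I_n$ and $R\otimes I_{n+1}$ gives (b). The same factoring gives (d) when both pencils have the form in (a), and hence always.

By (a) and (b), it is enough to check (c) for $F=L$ and invertible $R$. Regard $L_0,L_1$ as multiplication of binary forms by the two variables. Let $R_m$ be the map induced on forms of degree $m$ by the substitution $R$, so that $\det R_m=(\det R)^{m(m+1)/2}$. Then $R*L=R_nLR_{n-1}^{-1}$, and (c) follows from (b). ∴

The next lemma is the source of the constant. The matrix $K$ in its proof is familiar from the cohomology of the flag variety of the plane, whose dependence on the characteristic was worked out by Griffith (1980). The point here is that unrestricted arrays reproduce $K$ exactly.

**Lemma 2:** Let $A,B$ be pencils of order 2, and let $C$ be a pencil of order 3. Define the $12\times6$ matrices
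$$M_i=\sum_{a,b}B_a[i,b]\;A_a\otimes C_b\qquad(i=0,1,2),$$
and define $M_i'$ from $A',B',C'$ in the same way. Then
$$\det\sum_iM_i\otimes M_i'^\top=\pm16\,\big(h(A)h(B)h(A')h(B')\big)^{12}\big(h(C)h(C')\big)^6 .$$

Proof. Suppose first that all six pencils are standard. Let $\Pi_m$ be the integer polynomials of degree at most $m$ in $s$ and at most $m+1$ in $t$. Then $M_i:\Pi_1\to\Pi_2$ is multiplication by $\xi_i$, where
$$\xi_0=1,\qquad\xi_1=s+t,\qquad\xi_2=st.$$
Let $\Sigma_m$ be the symmetric members of $\Pi_m$. The products of $m$ of the $\xi_i$ form an integer basis of $\Sigma_m$. For $\phi\in\Pi_m$, both $\psi=(\phi(s,t)-\phi(t,s))/(t-s)$ and $\phi-t\psi$ lie in $\Sigma_m$. Hence $\Pi_m=\Sigma_m\oplus t\Sigma_m$.

So after changes of basis with determinant $\pm1$, we have $M_i=\mu_i\otimes I_2$. Here $\mu_i$ is multiplication by $\xi_i$ from linear forms to quadratic forms in three indeterminates $\xi_0,\xi_1,\xi_2$. The determinant is therefore $\pm(\det K)^4$, where $K=\sum_i\mu_i\otimes\mu_i^\top$.

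The rows of $K$ are indexed by pairs $(q,j)$ and its columns by pairs $(l,q')$, where $q,q'$ are quadratic monomials. The entry is 1 if $q=\xi_i\xi_l$ and $q'=\xi_i\xi_j$ for some $i$, and 0 otherwise. So $K$ has one block for each cubic monomial $\omega=q\xi_j=\xi_lq'$. The block is indexed by the variables dividing $\omega$, and its $(j,l)$ entry is 1 exactly when $\xi_j\xi_l$ divides $\omega$. For $\omega$ of the forms $\xi_0^3$, $\xi_0^2\xi_1$ and $\xi_0\xi_1\xi_2$, the blocks are
$$(1),\qquad\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$
The last occurs once, so $\det K=\pm2$. This proves the standard case.

We will now reduce the unprimed pencils to standard form, with the primed ones arbitrary. The primed pencils are then treated by transposition. By density, suppose $B=QLR$. Replacing $(B,C)$ by $(QL,R*C)$ leaves each $M_i$ unchanged. By Lemma 1 it divides $h(B)^{12}$ by $(\det R)^{36}$ and multiplies $h(C)^6$ by the same factor. So we may suppose $B=QL$.

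Again by density, suppose $A=Q_1LR_1$ and $C=Q_2LR_2$. Factoring these four matrices out of the left hand side gives
$$(\det Q_1)^{24}(\det R_1)^{36}(\det Q_2)^{18}(\det R_2)^{24}=h(A)^{12}h(C)^6 .$$
So we may suppose that $A$ and $C$ are standard.

In the bases above, $M_i$ is now $\tilde\mu_i\otimes I_2$, where $\tilde\mu_i$ is multiplication by $\sum_jQ[i,j]\xi_j$. We have $\tilde\mu_i=Q_{(2)}\mu_iQ_{(1)}^{-1}$, where $Q_{(1)}$ and $Q_{(2)}$ are the maps induced by this substitution on linear and quadratic forms. Their determinants are $\det Q$ and $(\det Q)^4$. Factoring them out gives $(\det Q)^{4\cdot12-24}=(\det Q)^{24}=h(B)^{12}$, and leaves the standard case. ∴

Return to the arrays of Section III.A, and write $T=UU'^\top$, where $U$ and $U'$ are $4\times3$. Put
$$\hat B_a[i,b]=\sum_cB(a,b,c)U[c,i],\qquad \hat D[z,i]=\sum_cD(c,z)U[c,i].$$
Regard $A$, $C^r$ and $E^r$ as pencils of orders 2, 3 and 1, indexed by their first arguments. The **invariants** of the arrays are
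$$\alpha=h(A),\quad\beta=h(\hat B),\quad\gamma_r=h(C^r),\quad\delta=\det\hat D,\quad\varepsilon_r=h(E^r)=\det E^r .$$
The primed invariants are defined in the same way, using $U'$.

**Lemma 3:** The determinants of the configurations are as given in Table 1.

Proof. Line 1 is Lemma 2, applied with $\hat B$ and $\hat B'$. The matrix in line 2 is $\hat D\hat D'^\top$. Lines 4 and 5 are Lemma 1(d). Line 3 is Lemma 1(d) for $A$ and the pencil $\hat D'\hat BE^0$, where $E^0$ is read as a $2\times2$ matrix. By Lemma 1(b), $h(\hat D'\hat BE^0)=\delta'^2\beta\varepsilon_0^3$. ∴

**Lemma 4:** In $G_k$, the contrast of **F** at $\mathbf M=m$ is the conditional expectation, given $\mathbf M=m$, of the product of all members of the families in **F**. Each thin member has the form $UU'^\top$ with $U,U'$ of size $4\times3$. The entries of all these matrices $U,U'$ and of all the other members are algebraically independent functions of the parameters.

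Proof. Given the slices, the chains are independent binary Markov chains, and their starting variables are independent of the slices. For a binary Markov chain,
$$P(S_\ell=1\mid S_0=1)-P(S_\ell=1\mid S_0=0)$$
is the product of the corresponding one-step differences. Multiplying these equations over **F**, expanding the left hand side, and averaging over the slices given $\mathbf M=m$ proves the first claim.

For a thin member with arguments $p,p'$, and for the three pairs $(\iota,\iota')\ne(0,0)$ of values of $(I,I')$, put
$$U[p,\iota\iota']=P(\iota,\iota'\mid S_{i-1}=1,p)-P(\iota,\iota'\mid S_{i-1}=0,p),$$
$$U'[p',\iota\iota']=P(S_i=1\mid\iota,\iota',p')-P(S_i=1\mid0,0,p').$$
The differences in the first line sum to zero over all four pairs, so the member equals $UU'^\top$.

Each row of $U$ is an invertible linear function of $(\sigma_1-\sigma_0,\ \tau_1-\tau_0,\ \sigma_1\tau_1-\sigma_0\tau_0)$, where $\sigma_s$ and $\tau_s$ are the probabilities that $I=1$ and that $I'=1$, given $S_{i-1}=s$ and $p$. This triple has generic Jacobian rank 3, and its four parameters occur nowhere else. Each entry of $U'$, and each entry of a member that is not thin, is linear with a parameter that occurs in no other entry. ∴

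**Proof of Theorem 1.** Fix parameter values in the interior of the parameter space. Multiply each array and link, once for each of its latent arguments, by the square root of the probability of that argument's value. By (P1) and the alternation of the links, each latent slice variable occurs twice or not at all in the product of Lemma 4 for $Z_j$ or $Z_j^*$. So each entry of these matrices is the unweighted sum, over the latent variables that occur, of the product of the rescaled arrays and links. The rescaling is the same for every $j$, and it preserves the form of the thin members.

Write each link of a port of size $s$ as $JJ'^\top$, where $J$ and $J'$ have $s$ columns. For link $0$, whose measured argument is confined to $s$ values, take $J=I_s$. For link $2k$ take $J'=I_s$. For the other thin links use Lemma 4, and for the remaining links take $J'=I_s$.

In the product for $Z_j$ or $Z_j^*$, each port of the configuration in slice $t$ meets exactly one link. If this is link $t-1$, sum the port against that link's $J'$. If it is link $t$, sum the port against that link's $J$. This turns the arrays of slice $t$ into arrays whose ports have the sizes given in Section III.A. Then $Z_j$ is a product of $2k$ square matrices, one for each slice, and each is the matrix of configuration $j$ or its transpose. The same is true of $Z_j^*$.

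By (P2), an array of slice $t$ can be transformed in only two ways, and the two resulting **versions** do not depend on $j$. (For $B$, $B'$ and $T$ they coincide.) Whenever the array belongs to configuration $j$, one version occurs in $Z_j$ and the other in $Z_j^*$.

By Lemma 3, the contribution of slice $t$ to $\det Z_j\det Z_j^*$ is therefore obtained from the last column of Table 1 by squaring the sign and the numerical constant, and replacing each invariant by the product of its values on the two versions. By (P3), slice $t$ contributes $16^2$ to $\Phi$. Hence $\Phi=16^{4k}=2^{16k}$ whenever no invariant of any version is zero.

Fix the probabilities of the slice variables. Each invariant of each version is then a nonzero polynomial in the independent entries of Lemma 4. To see this, take the matrices summed against its array to be coordinate projections, and take the array to be a standard pencil or an identity matrix, padded with zeros. So for almost all parameter values no invariant is zero. For these values $g\neq0$ and $f=2^{16k}g$, and by continuity the equation holds for all parameter values. ∴

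For a DAG $H$, let $H^{(d)}$ be the result of reducing each latent variable with more than $d+1$ values to $d+1$ values.

**Lemma 5:** $H$ and $H^{(d)}$ entail the same equations of degree at most $d$.

Proof. Every distribution generated by $H^{(d)}$ is generated by $H$. Conversely, suppose that $\phi$ has degree at most $d$ and that $\phi(P)$ is a nonzero polynomial in the parameters of $H$. Take a latent variable with values $0,1,2,\dots$, whose parameters are the conditional probabilities of its nonzero values. $P$ has total degree at most one in these parameters. So any monomial that occurs in $\phi(P)$ involves the probabilities of at most $d$ nonzero values. Choose one such monomial, and keep $0$ and $d$ nonzero values that include those. Setting the probabilities of the other values to zero leaves a nonzero polynomial. Repeat this for each latent variable with more than $d+1$ values. ∴

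**Lemma 6:** (a) If a polynomial map into $\mathbb C^N$ has degree at most one in each variable, then the closure $V$ of its image is the zero set of polynomials of degree at most $N^N$. (b) For each **O** and $m$, the DAGs over **O** with at most $m$ latent variables have finitely many varieties.

Proof. Let $r=\dim V$; the case $r=0$ is trivial. Choose a point, and $r$ of the variables, for which the Jacobian has rank $r$. Fixing the other variables gives a map from $\mathbb C^r$, of degree at most $r$, whose image is dense in $V$. By Bézout's theorem, $\deg V\le r^r\le N^N$. An irreducible affine variety of degree $d$ is the zero set of polynomials of degree at most $d$ (Heintz 1983). This proves (a).

For (b), let $N$ be the number of joint values of **O**, and let $d=N^N$. By (a) and Lemma 5, $V(H)=V(H^{(d)})$. There are finitely many DAGs $H^{(d)}$ with at most $m$ latent variables. ∴

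The next lemma uses standard arguments. The second part is that of Doob (1949).

**Lemma 7:** For any DAG $G$ and almost all of its parameter values, the following hold almost surely. (i) For each $m$ and all large sample sizes, $G$ has a higher BIC than every DAG that has at most $m$ latent variables and is not algebraically equivalent to $G$. (ii) For a prior as in Theorem 2, the posterior probability of the algebraic equivalence class of $G$ tends to 1.

Proof. Let $P$ come from generic parameter values. Then $P$ is positive, and $V(G)$ is the smallest variety defined over the rationals that contains $P$. By the law of the iterated logarithm, the log likelihood of the empirical distribution exceeds that of $P$ by $O(\log\log n)$.

By Lemma 6(b), it is enough to consider one variety $V(H)\ne V(G)$ at a time. If $P\notin V(H)$, the distributions in $V(H)$ are at a positive distance from $P$. By Pinsker's inequality their log likelihoods fall short of that of $P$ by a positive multiple of $n$. If $P\in V(H)$, then $V(G)\subsetneq V(H)$, so $H$ has larger dimension. Its extra penalty is at least $\frac12\log n$, which exceeds any gain in likelihood. This proves (i).

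Under the prior, the parameters are almost surely generic. So the variety of the true DAG is almost surely determined by the rational equations that $P$ satisfies, and hence by the infinite sample. The martingale convergence theorem gives (ii). ∴

**Proof of Theorem 2.** Let $d$ bound the degrees of $f$ and $g$. Suppose $H$ is algebraically equivalent to $G_k$ and has $m$ latent variables. By Lemma 5, $H^{(d)}$ entails $f=2^{16k}g$ and does not entail $g=0$.

Write $\|\cdot\|$ for the sum of the absolute values of the coefficients of a polynomial. In $H^{(d)}$, each entry of $P$ is a sum of at most $(d+1)^m$ products of $m+214$ table entries, and each table entry has norm at most $d+1$. Since $g(P)$ is a nonzero integer polynomial in the parameters,
$$2^{16k}\le\|f(P)\|\le\|f\|\,(d+1)^{d(2m+214)}.$$
Neither $f$ nor $d$ depends on $k$. So $m\ge\eta k$ for a fixed $\eta>0$ and all large $k$. Statements (i) and (ii) now follow from Lemma 7. ∴

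**Proof of the Corollary.** Each move changes the dimension, which lies between $0$ and $2^{214}$, and does so monotonically within each phase. So the number of moves is bounded. There are finitely many starting points and finitely many choices at each move, so there are finitely many possible outputs. Each is algebraically equivalent to at most one $G_k$. ∴

For Theorem 3, let $N=2^{214}$ and $n=N+1$, and number the coordinates of $\mathbb C^n$ from $0$ to $N$. A **weight vector** is a $p\in\mathbb C^N$ whose entries are nonzero and sum to 1. Let $W(p)$ be the closure of the set of tensors
$$\sum_{o=1}^Np_o\;a_o\otimes b_o\otimes c_o,$$
where $a_o,b_o,c_o\in\mathbb C^n$ each have coordinate $0$ equal to 1. Every tensor in $W(p)$ has $(0,0,0)$ entry 1.

We use two published results. Any two maximal tori of a complex linear algebraic group are conjugate (Borel 1991). If the $a_o$, the $b_o$ and the $c_o$ are each linearly independent, then the decomposition of the tensor above into $N$ terms of rank one is unique up to order (Kruskal 1977). The use of three children to identify a latent distribution follows Allman *et al.* (2009).

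**Lemma 8:** For a weight vector $p$, there are at most $(n^3)!\,N!$ weight vectors $p'$ such that an invertible linear map carries $W(p)$ onto $W(p')$.

Proof. The invertible linear maps preserving $W(p)$ form an algebraic group. It contains the torus $\mathcal T_0$ of maps that multiply entry $(i,j,l)$ by $\lambda_i\mu_j\nu_l$, where $\lambda_0=\mu_0=\nu_0=1$. These $n^3$ characters are distinct. So a maximal torus $\mathcal T(p)$ containing $\mathcal T_0$ is diagonal, and its only common eigenlines are the coordinate axes.

By conjugacy, a map from $W(p)$ onto $W(p')$ can be chosen to conjugate $\mathcal T(p)$ to $\mathcal T(p')$. It then permutes the axes. If $p'$ and $p''$ give the same permutation, then $W(p'')$ is the image of $W(p')$ under entrywise multiplication by a tensor $\Lambda$ with no zero entries. It is enough to show that $p''$ is then a rearrangement of $p'$.

Fix $l\ne0$. The sections of tensors in $W(p')$ with third index $l$ are dense among the $n\times n$ matrices of rank at most $N$. The corresponding sections for $W(p'')$ have rank at most $N$. So entrywise multiplication by $\Lambda_{\cdot\cdot l}$ preserves rank at most $N$. Apply it to a matrix consisting of a $2\times2$ block of ones and $N-1$ further ones in distinct other rows and columns. It follows that every $2\times2$ minor of $\Lambda_{\cdot\cdot l}$ is zero. The same holds in the other two directions, and so
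$$\Lambda_{ijl}=\Lambda_{i11}\Lambda_{1j1}\Lambda_{11l}/\Lambda_{111}^2\qquad\text{for all }(i,j,l)\ne(0,0,0).$$

Thus $\Lambda$ acts by multiplying the $(0,0,0)$ entry by some $\kappa$ and then rescaling the three indices separately. Regard tensors as $n\times n^2$ matrices. The rescaling preserves rank. If $\kappa\ne1$, the first step adds an independent term of rank one to a generic member of $W(p')$, which raises its rank to $N+1$. This is impossible in $W(p'')$, so $\kappa=1$. Since also $\Lambda_{000}=1$, we have $\Lambda\in\mathcal T_0$, and hence $W(p'')=W(p')$.

A generic tensor of this variety has a decomposition with weights $p'$ and another with weights $p''$. By Kruskal's theorem their terms agree up to order. The weights are the $(0,0,0)$ entries of the terms. ∴

**Proof of Theorem 3.** Let $d=(n^3)^{n^3}$, and let $q$ be the dimension of the space of polynomials of degree at most $d$ in $n^3$ variables. Form $H_k$ from $G_k$ as follows. Make every variable of $G_k$ latent. Add a measured variable $X$ with $q$ values and no parents. Add three latent variables with $n$ values each, whose parents are $\mathbf O\cup\{X\}$. Add a measured variable $Y$ with $n^3$ values, whose parents are these three.

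Describe a distribution on $n$ values by its total mass, taken as coordinate $0$, and $N$ of its probabilities. Let $p$ be the distribution of **O**. Then the distribution of $Y$ given $X=x$ is $\Gamma w_x$. Here $\Gamma$ is a square matrix determined by the table of $Y$, and $w_x\in W(p)$ has its own vectors $a_o,b_o,c_o$ for each $x$.

Fix generic parameter values for $H_k$. Then $p$ is a weight vector and $\Gamma$ is invertible. We claim that a polynomial of degree at most $d$ that vanishes at $w_1,\dots,w_q$ vanishes on $W(p)$. The space of such polynomials vanishing at $w_1,\dots,w_x$ is defined over the field generated by $p$ and those points. If it has a member that does not vanish on $W(p)$, it has one with coefficients in that field, and by genericity that member is nonzero at $w_{x+1}$. So each new point lowers the dimension of the space until no such member remains. This takes at most $q$ points.

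Suppose $H_l$ is algebraically equivalent to $H_k$. The distribution of $(X,Y)$ given by generic parameter values of $H_l$ satisfies exactly the same rational equations as the one we have fixed. So a field automorphism of $\mathbb C$ carries the former to the latter. Applying it to the parameters gives generic complex parameter values for $H_l$, with corresponding $p'$, $\Gamma'$ and $w_x'$, such that $\Gamma w_x=\Gamma'w_x'$ for all $x$.

By Lemma 6(a), $\Gamma^{-1}\Gamma'W(p')$ is the zero set of polynomials of degree at most $d$. It contains every $w_x$, so by the claim it contains $W(p)$. By symmetry the two are equal. By Lemma 8, $p'$ belongs to a finite set that depends only on $p$. By Theorem 1, $f(p')/g(p')=2^{16l}$, so $p'$ determines $l$.

Hence each algebraic equivalence class contains only finitely many of the $H_l$. By Lemma 6(b), for each $m$ only finitely many of the $H_l$ are algebraically equivalent to a DAG with at most $m$ latent variables. ∴
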